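# ACCUMULATION WITHOUT CONVERGENCE IN THE OUTER BREGMAN PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

We study the outer Bregman projection method, based on a power $\|\cdot\|^r$ of the norm, for feasibility problems having the origin as a solution. Its iterates are known to accumulate weakly at solutions, and we ask whether they converge. In separable Lebesgue spaces and in Sobolev spaces of exponent $p\in(1,\infty)$, weak convergence is guaranteed exactly when $p=2$ or the dimension is finite. In $\ell^p$ with $p\ne2$, three convex inequalities can produce, as the set of weak accumulation points, an isometric copy of any nonempty, weakly compact and weakly connected subset of $\ell^p$. For $r=p$, divergence also occurs with countably many linear inequalities. In finite dimension the iterates converge if the squared norm has a positive definite, locally Lipschitz Hessian away from the origin. Already in $\mathbb R^5$, no weaker modulus of continuity of the Hessian is enough.

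## 1. INTRODUCTION

Call a real Banach space *admissible* if it is separable, uniformly convex and smooth. Let $X$ be admissible and let $(\Omega,\mathcal A,\mu)$ be a complete probability space. Let $g:\Omega\times X\to\mathbb R$ be measurable in $\omega$, convex and lower semicontinuous in $x$, and essentially uniformly bounded on bounded subsets of $X$. The *stochastic convex feasibility problem* asks for a point $z$ with
$$g(\omega,z)\le0\quad\text{a.e.}\tag{1}$$
For $r\in(1,\infty)$, write $J_r$ for the derivative of $\|\cdot\|^r$. The corresponding Bregman distance is
$$D_r(y,x)=\|y\|^r+(r-1)\|x\|^r-\langle J_rx,y\rangle.\tag{2}$$
The *outer Bregman projection method* (OBPM) of Butnariu and Resmerita [11] selects, measurably, subgradients $\Gamma_k(\omega)\in\partial g(\omega,\cdot)(x^k)$ and puts
$$x^{k+1}=\int_\Omega y_k(\omega)\,d\mu(\omega),\tag{3}$$
where $y_k(\omega)$ minimizes $D_r(\cdot,x^k)$ over
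$$H_k(\omega)=\{y:\ g(\omega,x^k)+\langle\Gamma_k(\omega),y-x^k\rangle\le0\}.$$
By [11, Theorem 2.1], if $D_r(z,\cdot)$ is convex for some solution $z$, then $\{x^k\}$ is bounded, $\|x^{k+1}-x^k\|\to0$, and every weak accumulation point solves (1). The hypothesis holds when the origin is a solution. In $\ell^p$ with $r=p>2$ it holds in no other case [11, Subsection 3.5]. *All problems considered below have the origin as a solution.*

Our question is how large the set of accumulation points in this theorem can be. One expects a single point whenever $J_r$ is weakly sequentially continuous, as it is in finite dimension and in $\ell^p$ with $r=p$. Indeed, if $D_r(z,x^k)$ and $D_r(z',x^k)$ converge for two weak accumulation points $z,z'$, then $\langle J_rz-J_rz',z-z'\rangle=0$, so $z=z'$. This reasoning is standard for sequential Bregman projections (see [1], [15]), and it applies to the OBPM with one constraint. With several constraints, however, the hypothesis of [11] controls the distance to one solution only.

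We obtain the following answers. The first three hold for every $r\in(1,\infty)$.

- Let $Y$ be admissible and $p\ne2$. Every nonempty, weakly compact and weakly connected subset of $Y$ is, after an arbitrarily small translation in $Y\oplus_p\ell^p$, the set of weak accumulation points of an OBPM sequence for three constraints. These conditions on the set are also necessary (Proposition 3.1).
- In a separable Lebesgue space or a Sobolev space of exponent $p\in(1,\infty)$, all OBPM sequences converge weakly if and only if $p=2$ or the space is finite dimensional (Proposition 3.3).
- In finite dimension, the OBPM converges if $\|\cdot\|^2$ has a positive definite, locally Lipschitz Hessian off the origin (Proposition 3.2). For any weaker modulus of continuity there is a nearly Euclidean norm on $\mathbb R^5$ for which two constraints produce a circle of accumulation points (Proposition 3.4).
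- In $\ell^p$ with $r=p\ne2$, weak convergence can fail for countably many linear inequalities (Proposition 3.5). Here the OBPM projects onto the constraint sets themselves, so the example also applies to the averaging of exact Bregman projections studied in [7], [8].

The geometric mechanism is the following. Since $J_r$ is not additive, several constraints may all push a vector to the same side in the dual space, while the resulting displacements cancel in the average (3). A very small motion of that vector would satisfy these constraints, but the method does not make it and moves other variables instead. When the small motion is finally forced by another constraint, the earlier constraints become inactive for good. The method can thus be steered by constraints which are afterwards withdrawn.

The analysis of the OBPM was taken further in [10], and convergence of randomly chosen Bregman projections in finite dimension is treated in [14]. We know of no earlier example in which the sequence of [11, Theorem 2.1] has two weak accumulation points. The closest examples known to us are of other kinds. In Hilbert space, alternating and averaged projections may fail to converge in norm ([13], [3]; see also [5]), but they do converge weakly. Bauschke and Noll [4] obtain a circle of accumulation points by projecting onto nonconvex sets. Bolte and Pauwels [6] construct a nonconvergent Bregman gradient sequence which accumulates on the boundary of the domain of its kernel. We borrow two devices: turning a vector by many short projections at little cost in norm, as in [13], and separating time scales by rapidly decreasing weights, as in [2].

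## 2. A SHADOWING THEOREM FOR THE OBPM

**2.1.** In this section we fix $p\in(1,\infty)$ and put $q=p/(p-1)$. In any admissible space we write $\phi=J_p/p$ and $\psi=\phi^{-1}$, so that $\langle\phi x,x\rangle=\|x\|^p$ and $\|\phi x\|=\|x\|^{p-1}$. Both maps are strictly monotone bijections, $\phi$ is norm-to-weak* continuous, and $\psi$ is norm continuous (see [12]). On a sum $Y\oplus_pZ$ they act componentwise.

Suppose that $\langle\ell,x\rangle>0$. The minimizer $y$ of $D_r(\cdot,x)$ over $\{\ell\le0\}$ is characterized (see [9]) by
$$\langle\ell,y\rangle=0,\qquad J_rx-J_ry\in(0,\infty)\,\ell.\tag{4}$$
For $r=p$ we denote it by $P_\ell x$. Thus $P_\ell x=\psi(\phi x-\lambda\ell)$, where the *multiplier* $\lambda>0$ is the zero of the continuous, strictly decreasing function $\lambda\mapsto\langle\ell,\psi(\phi x-\lambda\ell)\rangle$. If $\langle\ell,x\rangle\le0$, we put $P_\ell x=x$ and $\lambda=0$. The map $P_\ell$ is positively homogeneous. Also $\|P_\ell x\|\le\|x\|$, because $\|P_\ell x\|^p=\langle\phi x,P_\ell x\rangle$.

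A *$p$-ratchet of order $M$* in an admissible space $Z$ is a sequence $\{b_j\}_{j\ge0}$, converging in norm to some $b\ne0$, with the following property. For each $j$ there are functionals $d_j,c_{j,\omega}$, vectors $h_{j,\omega}$ $(\omega=1,\dots,M)$ and positive numbers $\beta_j,\gamma_j,T_j$ such that:

$(R1)$ $\langle d_j,b_j\rangle>0$, $P_{d_j}b_j=b_{j+1}$, and $\langle d_j,b_l\rangle\le0$ for all $l>j$;

$(R2)$ $\langle c_{j,\omega},b_j\rangle=0$, and $\langle c_{j,\omega},b_l\rangle\ge\gamma_j$ for all $l>j$;

$(R3)$ $\sum_\omega h_{j,\omega}=0$, $\langle c_{j,\omega},h_{j,\omega}\rangle=\beta_j$, and
$$\phi(b_j+th_{j,\omega})=\phi b_j+t^{p-1}c_{j,\omega}\qquad(0\le t\le T_j).$$

A positive multiple of a ratchet is again a ratchet. Examples are given in Section 3.

**Theorem.** *Let $Y,Z$ be admissible, let $Z$ contain a $p$-ratchet of order $M$ with limit $b$, and let $X=Y\oplus_pZ$. Let $\{e_n\}$ be unit vectors of $Y$ with $0<\|e_{n+1}-e_n\|\le1$ and $\|e_{n+1}-e_n\|\to0$. Give $\Omega=\{1,\dots,M\}$ the uniform measure.*

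*Then there are sublinear Lipschitz functions $g(\omega,\cdot)$ on $X$, a number $\theta\in[1,2]$ and a nondecreasing surjection $n:\mathbb N\to\mathbb N$ such that, for each $r\in(1,\infty)$, the OBPM sequence with a suitable initial point satisfies*
$$\lim_{k\to\infty}\|x^k-(e_{n(k)},\theta b)\|=0.\tag{5}$$
*Each $g(\omega,\cdot)$ is linear near each $x^k$, so no choice of subgradients is involved.*

Sublinear functions vanish at the origin, so [11, Theorem 2.1] applies to this problem. We divide the proof into five lemmas.

**2.2.** We begin with two projection formulae.

**Lemma.** (i) *Let $\|v\|=1$ and $0<\langle\phi u,v\rangle<\|u\|^{p-1}$. Then $a=\phi u-\langle\phi u,v\rangle\phi v$ satisfies*
$$\langle a,v\rangle=0<\langle a,u\rangle,\qquad P_au=\langle\phi u,v\rangle^{q-1}v.$$

(ii) *Let $\langle\ell,x\rangle>0$ and $y=P_\ell x\ne0$. The minimizer of $D_r(\cdot,x)$ over $\{\ell\le0\}$ is $(\|x\|/\|y\|)^\nu y$, where $\nu=(r-p)/(r-1)$.*

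**Proof.** (i) Clearly $\langle a,v\rangle=0$, and $\langle a,u\rangle\ge\|u\|^p-\langle\phi u,v\rangle\|u\|>0$. The vector $\psi(\phi u-a)=\langle\phi u,v\rangle^{q-1}v$ is annihilated by $a$, so it equals $P_au$.

(ii) We have $J_rx=r\|x\|^{r-p}\phi x$. The image under $J_r$ of the proposed point is $r\|x\|^{r-p}\phi y$. Hence (4) holds. □

**2.3.** Next we refine the sequence $\{e_n\}$ and fix the accuracy with which it will be followed.

**Lemma.** *There are unit vectors $v_j\in Y$, numbers $\alpha_j\in(0,1)$ and $\tau_j\in(0,2^{-j}]$, and a nondecreasing surjection $\pi:\mathbb N\to\mathbb N$, all depending only on $Y$, $p$ and $\{e_n\}$, such that:*

(i) *$\|v_{j+1}-e_{\pi(j)}\|\to0$ and $\prod_j\alpha_j^q\ge1/2$;*

(ii) *if $\rho\in[1/2,1]$ and $\|u-\rho v_j\|\le\tau_j$, then $\langle\phi u,v_{j+1}\rangle>0$, and $\rho'=\langle\phi u,v_{j+1}\rangle^{q-1}$ satisfies*
$$\alpha_j^q\rho<\rho'<\min\{\rho,\|u\|\},\qquad\|u-\rho'v_{j+1}\|>\tau_{j+1}.$$

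**Proof.** For fixed $n$, let $v(t)$, $t\in[0,1]$, be the normalization of $(1-t)e_n+te_{n+1}$. This is an injective $C^1$ arc, with $\|v(t)-e_n\|\le2\|e_{n+1}-e_n\|$ and $\langle\phi v(t),v'(t)\rangle=0$. Consequently
$$1-\langle\phi v(t),v(t+h)\rangle=\int_t^{t+h}\langle\phi v(t),v'(t)-v'(s)\rangle\,ds=o(h),$$
uniformly in $t$. The sum of these quantities over a fine partition of $[0,1]$ is therefore arbitrarily small.

Partition all the arcs and list the partition points in order as $v_0,v_1,\dots$. Let $\pi(j)$ be the index of the arc containing the step from $v_j$ to $v_{j+1}$, and put $\alpha_j=\langle\phi v_j,v_{j+1}\rangle$. Strict convexity gives $\alpha_j<1$. Sufficiently fine partitions give $\alpha_j>0$ and (i).

At $u=\rho v_j$ we have $\rho'=\alpha_j^{q-1}\rho$. By continuity and the compactness of $[1/2,1]$, all assertions of (ii) except the last hold when $\tau_j$ is small. The last holds if we also require
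$$\tau_j+\tau_{j+1}<\tfrac12\operatorname{dist}(v_j,\mathbb Rv_{j+1})$$
for every $j$. The right-hand side is positive because $0<\alpha_j<1$. □

**2.4.** The following lemma contains the cancellation described in Section 1. Fix numbers $K_j$ with
$$K_j\gamma_j\ge1,\qquad K_j\beta_jT_j\ge1.\tag{6}$$

**Lemma.** *Let $a\in Y^*$, $\|a\|=1$, $\|u\|\le1$ and $\langle a,u\rangle>0$. Put $\ell_\omega=(a,-K_jc_{j,\omega})\in X^*$. There are $u'\in Y$ and $t\in(0,T_j)$, independent of $\omega$, such that*
$$P_{\ell_\omega}(u,b_j)=(u',b_j+th_{j,\omega}),\qquad\phi u'=\phi u-\frac{t^{p-1}}{K_j}a,\qquad\langle a,u'\rangle=K_j\beta_jt.\tag{7}$$
*These $M$ projections have equal norms, their average is $(u',b_j)$, and $\|u'\|\le\|u\|$. The iterates $u^{(i)}$ of the map $u\mapsto u'$ converge to $P_au$, and the positive numbers $\langle a,u^{(i)}\rangle$ decrease strictly.*

**Proof.** For $t\in[0,T_j]$ and $\lambda=t^{p-1}/K_j$, condition $(R3)$ gives
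$$\psi\big(\phi(u,b_j)-\lambda\ell_\omega\big)=\big(\psi(\phi u-\lambda a),\,b_j+th_{j,\omega}\big).$$
The value of $\ell_\omega$ at this point is $\langle a,\psi(\phi u-\lambda a)\rangle-K_j\beta_jt$. It is independent of $\omega$, positive at $t=0$ and, by (6), negative at $t=T_j$. This proves (7) and the assertion about the average. Moreover,
$$\|u'\|^p=\langle\phi u,u'\rangle-\lambda\langle a,u'\rangle\le\|u\|^{p-1}\|u'\|.$$

By $(R2)$ and $(R3)$,
$$\|b_j+th_{j,\omega}\|^p=\|b_j\|^p+t\langle\phi b_j,h_{j,\omega}\rangle+t^p\beta_j.$$
The derivative of the left-hand side at $t=0$ is $p\langle\phi b_j,h_{j,\omega}\rangle$. Since $p\ne1$, this pairing vanishes, and the norms are independent of $\omega$.

Finally, $\phi u^{(i)}=\phi u-\Lambda_ia$ with $\Lambda_i$ strictly increasing. As $\langle a,u^{(i)}\rangle>0$, the numbers $\Lambda_i$ stay below the multiplier of $P_au$. Their increments therefore tend to zero, and (7) gives $\langle a,u^{(i)}\rangle\to0$. Thus $\Lambda_i$ tends to that multiplier. □

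**2.5.** We now build a model sequence $\{\xi^k\}$ in stages, starting from $\xi^0=(u_0,b_0)$ with $u_0=v_0$ and $\rho_0=1$. Stage $j$ begins at a point $(u_j,b_j)$, where
$$\|u_j\|\le1,\qquad\|u_j-\rho_jv_j\|\le\tau_j,\qquad\prod_{i<j}\alpha_i^q\le\rho_j\le1.\tag{8}$$
Lemmas 2.2(i) and 2.3(ii) provide a unit functional $a_j$ with
$$\langle a_j,u_j\rangle>0,\qquad P_{a_j}u_j=\rho_{j+1}v_{j+1},\qquad\alpha_j^q\rho_j<\rho_{j+1}<\rho_j.$$
Put $\ell_{j,\omega}=(a_j,-K_jc_{j,\omega})$ and $\ell'_j=(0,d_j)$. Apply $M^{-1}\sum_\omega P_{\ell_{j,\omega}}$ repeatedly, until the first component is for the first time within $\tau_{j+1}$ of $\rho_{j+1}v_{j+1}$. By Lemmas 2.3(ii) and 2.4, this takes a positive, finite number of steps. Call that component $u_{j+1}$. Then make one more step, with $P_{\ell'_j}$. By $(R1)$ it leads from $(u_{j+1},b_j)$ to $(u_{j+1},b_{j+1})$, and (8) holds for $j+1$.

Write $j(k)$ for the stage in which the step from $\xi^k$ is made. Write $\ell^k_\omega$ for the functional used in that step, which is either $\ell_{j(k),\omega}$ or $\ell'_{j(k)}$. Let $\rho=\lim\rho_j\in[1/2,1]$.

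**Lemma.** *We have $\|\xi^k\|\ge1/2$ and $\|\xi^k-(\rho\,e_{\pi(j(k))},b)\|\to0$.*

**Proof.** Let $\xi^k=(u,b_j)$, where $j=j(k)$. The difference $\phi u-\phi u_j$ is a multiple of $a_j$, which annihilates $v_{j+1}$. Hence $\langle\phi u,v_{j+1}\rangle=\rho_{j+1}^{p-1}$, and so
$$\rho_{j+1}\le\|u\|\le\|u_j\|\le\rho_j+\tau_j.$$
As $k\to\infty$, it follows that $\|u\|\to\rho$ and
$$\Big\|\frac u{\|u\|}+v_{j+1}\Big\|\ge1+\Big(\frac{\rho_{j+1}}{\|u\|}\Big)^{p-1}\longrightarrow2.$$
Uniform convexity gives $\|u-\rho v_{j+1}\|\to0$. Now use Lemma 2.3(i) and $b_j\to b$. □

**2.6.** It remains to generate all these half spaces from one fixed system of inequalities.

**Lemma.** *There are sublinear Lipschitz functions $g(\omega,\cdot)$ which, near every positive multiple of $\xi^k$, coincide with a positive multiple of $\ell^k_\omega$. For each $r$, the OBPM started at $s_0\xi^0$, $s_0>0$, generates $x^k=s_k\xi^k$, where $s_k/s_0$ is independent of $s_0$ and has a finite positive limit.*

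**Proof.** The steps of stage $j$ are made from points $(u^{(0)},b_j),\dots,(u^{(i)},b_j)$ with $i\ge1$. At these points $\ell_{j,\omega}$ takes the strictly decreasing positive values $\langle a_j,u^{(0)}\rangle,\dots,\langle a_j,u^{(i)}\rangle$, while $\ell'_j$ is constant. Multiply $d_j$ by a positive number so that
$$\langle a_j,u^{(i)}\rangle<\langle d_j,b_j\rangle<\langle a_j,u^{(i-1)}\rangle,$$
and set $G_{j,\omega}=\max\{\ell_{j,\omega},\ell'_j\}$. At each point $\xi^k$ of stage $j$, this maximum is positive and is attained only by $\ell^k_\omega$. At each point $(u,b_l)$ of a later stage it is nonpositive, by $(R1)$, $(R2)$, (6) and $\|u\|\le1$.

Choose $\eta_j>0$ recursively, so small that $\eta_j\ell_{j,\omega}$ and $\eta_j\ell'_j$ have norms at most $2^{-j}$ and
$$\eta_jG_{j,\omega}(\xi^k)<\eta_{j(k)}G_{j(k),\omega}(\xi^k)\quad\text{whenever }j(k)<j.$$
For each $j$ these are finitely many conditions. Define
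$$g(\omega,\cdot)=\sup_j\eta_jG_{j,\omega}.$$
At $\xi^k$, the functional $\eta_{j(k)}\ell^k_\omega$ is positive and strictly exceeds every other functional in this supremum. Since the norms of these functionals tend to zero, it dominates them on a neighborhood of $\xi^k$. Homogeneity gives the first assertion.

If $x^k=s_k\xi^k$ with $s_k>0$, then $H_k(\omega)=\{\ell^k_\omega\le0\}$. Let $R_k$ be the common norm of the vectors $P_{\ell^k_\omega}\xi^k$, so that $\|\xi^{k+1}\|\le R_k\le\|\xi^k\|$. By Lemma 2.2(ii),
$$x^{k+1}=s_{k+1}\xi^{k+1},\qquad s_{k+1}=s_k(\|\xi^k\|/R_k)^\nu.$$
The partial products of the numbers $\|\xi^k\|/R_k\ge1$ are bounded by $2\|\xi^0\|$, so they converge. □

Choose $s_0$ so that $s_k\to1/\rho$. Lemma 2.5 then gives (5), with $\theta=1/\rho$ and $n(k)=\pi(j(k))$. This proves the theorem.

## 3. CONVERGENCE AND DIVERGENCE IN PARTICULAR BANACH SPACES

**3.1.** We first apply the theorem with $Z=\ell^p$.

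**Proposition.** *Let $p,r\in(1,\infty)$ and $p\ne2$.*

(i) *The space $\ell^p$ contains a $p$-ratchet of order three.*

(ii) *Let $Y$ be admissible, let $A\subset Y$ be nonempty, weakly compact and weakly connected, and let $\varepsilon>0$. There are three sublinear Lipschitz constraints on $Y\oplus_p\ell^p$, and an OBPM sequence for them, whose set of weak accumulation points is $A\times\{v\}$ with $\|v\|<\varepsilon$.*

(iii) *Conversely, for a problem solved by the origin, the weak accumulation points of any OBPM sequence form a nonempty, weakly compact and weakly connected set.*

**Proof.** (i) Group the coordinates into blocks of four. In one block put $w=(1,0,0,0)$ and $d=(1,-1,-1,-1)$. Then $w'=P_dw=(3\sigma,\sigma,\sigma,\sigma)$ for some $\sigma>0$. Let the $i$-th block of $b_j$ be $2^{-i}w'$ for $i<j$ and $2^{-i}w$ for $i\ge j$. Let $d_j$ be $d$ placed in block $j$. Then $\{b_j\}$ has a nonzero limit and $(R1)$ holds.

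Let $h_{j,1},h_{j,2},h_{j,3}$ be the vectors
$$\pm(0,2,-1,-1),\qquad\pm(0,-1,2,-1),\qquad\pm(0,-1,-1,2)$$
placed in block $j$, where the sign is that of $p-2$. Put $c_{j,\omega}=\phi h_{j,\omega}$. The supports of $b_j$ and $h_{j,\omega}$ are disjoint. Hence $\langle c_{j,\omega},b_j\rangle=0$, and $(R3)$ holds with $\beta_j=2^p+2$ and any $T_j$. Finally,
$$\langle c_{j,\omega},b_l\rangle=2^{-j}\sigma\,|2^{p-1}-2|>0\qquad(l>j).$$

(ii) For sublinear constraints, scaling the initial point scales the whole sequence. We may therefore assume that $A$ lies in the ball of radius $1/2$. Let $\{y_i^*\}$ be dense in the unit ball of $Y^*$. The norm $|y|_w=\sum_i2^{-i}|\langle y_i^*,y\rangle|$ induces the weak topology on bounded sets.

Since $A$ is compact and connected for $|\cdot|_w$, from any point of $A$ there is a finite chain in $A$ which visits a $1/i$-net of $A$ and has $|\cdot|_w$-steps smaller than $1/i$. Concatenate such chains for $i=1,2,\dots$, and subdivide the segments joining consecutive points. This gives points $a_n\in\operatorname{conv}A$, with $\|a_{n+1}-a_n\|\to0$, whose set of weak accumulation points is $A$.

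Let $w_n\in\ell^p$ have its first $n$ coordinates equal to $n^{-1/p}$ and the others zero. Then $\|w_n\|=1$, $w_n\rightharpoonup0$ and $\|w_{n+1}-w_n\|\to0$. After finitely many terms are dropped, the unit vectors
$$e_n=\big(a_n,(1-\|a_n\|^p)^{1/p}w_n\big)\in Y\oplus_p\ell^p$$
satisfy the hypotheses of Theorem 2.1. Apply it with a small multiple of the ratchet in (i), and identify $\ell^p\oplus_p\ell^p$ with $\ell^p$.

(iii) By [11, Theorem 2.1], the sequence is bounded and its steps tend to zero. In a compact metric space, the accumulation points of a sequence with vanishing steps form a nonempty, compact and connected set. Apply this to a ball with a norm $|\cdot|_w$ as above. □

Theorem 2.1 also applies when $Y$ is the two-dimensional $\ell^p$ space and $\{e_n\}$ winds around its unit sphere. This gives a *relatively norm compact* OBPM sequence in $\ell^p$ which does not converge weakly.

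**3.2.** We turn to spaces in which such behavior is impossible.

**Proposition.** *Suppose that the origin solves* (1), *and let $\{x^k\}$ be an OBPM sequence with any $r\in(1,\infty)$.*

(i) *If $X$ is a Hilbert space, then $\{x^k\}$ converges weakly.*

(ii) *If $\dim X<\infty$ and $\|\cdot\|^2$ has a positive definite, locally Lipschitz Hessian on $X\setminus\{0\}$, then $\{x^k\}$ converges.*

(iii) *If $X$ is an $\ell^p$ space and $\{x^k\}$ has a finitely supported strong accumulation point, then it converges in norm. In particular, it converges in every finite dimensional $\ell^p$ space.*

**Proof.** Every solution $z$ lies in $H_k(\omega)$ for almost all $\omega$. The projection inequality [7, Proposition 2.1.5] therefore gives
$$D_r(z,y_k(\omega))+D_r(y_k(\omega),x^k)\le D_r(z,x^k)\quad\text{a.e.}\tag{9}$$
Put $\delta_k=\int D_r(y_k(\omega),x^k)\,d\mu$. Taking $z=0$ and using Jensen's inequality, we get $\|y_k(\omega)\|\le\|x^k\|$ a.e. and
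$$\delta_k\le(r-1)(\|x^k\|^r-\|x^{k+1}\|^r).$$
Thus $\sum\delta_k<\infty$, and $\|x^k\|$ decreases from $R=\|x^0\|$ to some $\rho$. We may assume $\rho>0$. Put $E=\{x:\rho\le\|x\|\le R\}$.

Fix a solution $z$ and let $\Phi(x)=\langle J_rx,z\rangle$. Call $x\in E$ *$C$-regular* if there is $L\in X^*$ such that
$$|\Phi(y)-\Phi(x)-\langle L,y-x\rangle|\le CD_r(y,x)\quad\text{whenever }\|y\|\le R.\tag{10}$$
Suppose that $x^k$ is $C$-regular. Use (10) at $y_k(\omega)$ and at $x^{k+1}$, noting that $D_r(x^{k+1},x^k)\le\delta_k$ by Jensen's inequality. This yields $\Phi(x^{k+1})\ge\int\Phi(y_k)\,d\mu-2C\delta_k$. Together with (2), (9) and the convexity of $\|\cdot\|^r$, it gives
$$D_r(z,x^{k+1})\le D_r(z,x^k)+2C\delta_k.\tag{11}$$

We draw the following consequence.

(∗) *If $z$ is a strong accumulation point, and all points of $E$ in some neighborhood $U$ of $z$ are $C$-regular, then $x^k\to z$.*

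Indeed, by [11, Lemma 2.4], $D_r(z,\cdot)$ is continuous, and on bounded sets $D_r(z,x)\to0$ implies $x\to z$. For every small $\eta>0$, the conditions $x\in E$ and $D_r(z,x)<\eta$ thus imply $x\in U$. Choose $k_0$ with $D_r(z,x^{k_0})+2C\sum_{k\ge k_0}\delta_k<\eta$. Induction with (11) gives $D_r(z,x^k)<\eta$ for all $k\ge k_0$, which proves (∗).

To verify regularity, let $x^*$ be the norming functional of $x$ and write
$$D_r(y,x)=\big[\|y\|^r-r\|x\|^{r-1}\|y\|+(r-1)\|x\|^r\big]+r\|x\|^{r-1}\big[\|y\|-\langle x^*,y\rangle\big].$$
For $x\in E$ and $\|y\|\le R$, this lies between two positive constant multiples of
$$(\|y\|-\|x\|)^2+\|y\|-\langle x^*,y\rangle.\tag{12}$$
Since (12) does not involve $r$, the distance on the right of (10) may be taken with any exponent.

In cases (i) and (ii) we have $D_2(y,x)\ge c\|y-x\|^2$. The derivative of $\Phi$ is bounded and Lipschitz on the balls of radius $\rho/2$ centered in $E$, with uniform constants. Taylor's formula gives (10), with $L=\Phi'(x)$, for $\|y-x\|\le\rho/2$. For the other $y$, the left-hand side of (10) is bounded and $D_2(y,x)$ is bounded away from zero. So all points of $E$ are $C$-regular for one $C$.

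Now (ii) follows from (∗). In case (i), (11) shows that $D_r(z,x^k)$ converges for every solution $z$. Since $\|x^k\|\to\rho>0$, the numbers $\langle x^k,z\rangle$ converge too. Two weak accumulation points $z,z'$ are solutions, so $\langle z-z',z\rangle=\langle z-z',z'\rangle=0$ and $z=z'$.

For (iii), let $z$ be the given accumulation point, let $I$ be its support, and put $m=\min_{i\in I}|z_i|$ and $N(x)=\|x\|^p$. Then $\Phi(x)=G(x_I,N(x))$, where
$$G(w,N)=rN^{(r-p)/p}\sum_{i\in I}z_i|w_i|^{p-2}w_i.$$
This function has bounded first and second derivatives on the box given by $|w_i-z_i|\le m/2$ and $(m/2)^p\le N\le R^p$.

Let $x\in E$, $\|x-z\|\le m/4$ and $\|y\|\le R$. The distance $D_p$ is a sum of scalar Bregman distances, and $|x_i|\ge3m/4$ on $I$. Together with (12), this gives
$$\sum_{i\in I}|y_i-x_i|^2+|N(y)-N(x)|^2\le C'D_p(y,x).$$
Also $N(y)-N(x)=\langle J_px,y-x\rangle+D_p(y,x)$. If $\max_I|y_i-x_i|\le m/4$, Taylor's formula for $G$ gives (10), with a uniformly bounded $L$. Otherwise $D_p(y,x)$ is bounded away from zero, and (10) follows from boundedness. Apply (∗). □

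Part (iii) shows that, in $\ell^p$, the component $\theta b$ in (5) cannot in general be replaced by zero.

**3.3.** These results settle the question in the spaces considered in [11, Section 3]. Sobolev spaces are taken over a nonempty open subset of $\mathbb R^n$, with the norm $(\sum_{|\alpha|\le m}\|D^\alpha x\|_p^p)^{1/p}$.

**Proposition.** *Let $p,r\in(1,\infty)$, and let $X$ be a separable space $\mathcal L^p$ or a space $\mathcal W^{m,p}$. All OBPM sequences, for all problems solved by the origin, converge weakly if and only if $p=2$ or $\dim X<\infty$. In the remaining cases, three sublinear constraints produce a relatively norm compact sequence which does not converge weakly.*

**Proof.** Sufficiency follows from Proposition 3.2(i) and (iii). Suppose that $p\ne2$ and $\dim X=\infty$. Choose unit vectors $f_i\in X$ with pairwise disjoint supports, taking test functions in the Sobolev case. The map $\iota t=\sum t_if_i$ embeds $\ell^p$ isometrically in $X$.

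Put $Qx=(\langle\phi f_i,x\rangle)_i$. Hölder's inequality on the support of each $f_i$ shows that $Q:X\to\ell^p$ has norm one, and $Q\iota$ is the identity. By uniqueness of norming functionals, $J_r(\iota t)=Q^*J_rt$.

Take the constraints $g$ and the sequence $\{x^k\}$ described at the end of Subsection 3.1. By (4), $\{\iota x^k\}$ is the OBPM sequence for the constraints $g(\omega,Q\,\cdot)$. □

**3.4.** We next show that the Lipschitz condition in Proposition 3.2(ii) is optimal. Below, $|\cdot|$ is the Euclidean norm.

**Proposition.** *Let $\varepsilon>0$. Let $\varpi:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\varpi(0)=0$ and $\varpi(s)/s\to\infty$ as $s\downarrow0$. There is an admissible norm on $\mathbb R^5$ with the following properties.*

(i) *Its square is $C^2$ off the origin. The Hessian is positive definite, lies within $\varepsilon$ of twice the identity, and has modulus of continuity $O(\varpi)$ on the unit sphere.*

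(ii) *There are two sublinear constraints such that, for every $r\in(1,\infty)$, some OBPM sequence has a circle as its set of accumulation points.*

In particular, the norm can be $C^{2,\alpha}$ off the origin for all $\alpha<1$. As noted in Section 1, one constraint would not suffice.

**Proof.** Take $p=2$, the Euclidean plane as $Y$, and $e_n=(\cos\sqrt n,\sin\sqrt n)$. This fixes the numbers $\tau_j$ of Lemma 2.3. Put
$$\sigma_j=-2^{-j-3},\qquad\Delta_j=\sigma_{j+1}-\sigma_j,\qquad\kappa_j=\varepsilon_j\tau_{j+1}\Delta_j/20.$$
Here the numbers $\varepsilon_j>0$ are chosen so that $\varepsilon_j\le2^{-j}\varpi(\kappa_j)$ and so that $\sum\varepsilon_j\le1$ is as small as needed below. This is possible because $\varpi(s)/s\to\infty$.

Fix a smooth function $\chi$ equal to $1$ on $[0,5]$ and to $0$ on $[6,\infty)$. For a function $F$ of one variable, and for $x=(x_0,x')$ with $x'=(x_1,x_2,\dots)$, define
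$$N_F(x)=|x|^2+x_0^2\,\chi\big(|x'|/|x_0|\big)\big[F(x_1/x_0)+F(x_2/x_0)\big].\tag{13}$$
The second term is taken to be zero when $x_0=0$. It is even and homogeneous of degree two, and its gradient has Lipschitz constant $O(\|F\|_{C^{1,1}[-6,6]})$. When this constant is small, $N_F$ is strongly convex and is the square of an admissible norm.

*A ratchet in $\mathbb R^3$.* Give $Z=\mathbb R^3$ the squared norm $N_F$, where
$$F(s)=\sum_j\varepsilon_j(s-\sigma_j)_+^2.$$
Put $n_{j,1}=(-\sigma_j,1,0)$ and $n_{j,2}=(-\sigma_j,0,1)$. On the cone $|x'|<5x_0$ we have
$$\phi x=x+\sum_{j,\omega}\varepsilon_j\langle n_{j,\omega},x\rangle_+\,n_{j,\omega}.\tag{14}$$
Let $w_j=(1,\sigma_j,\sigma_j)$ and $z_j=w_j/\|w_j\|$. Since $1\le\|w_j\|\le2$ and $\|w_{j+1}-w_j\|=\sqrt2\,\Delta_j$,
$$0<1-\langle\phi z_j,z_{j+1}\rangle\le\|z_j-z_{j+1}\|\le3\Delta_j.$$
Define $b_0=z_0$ and $b_{j+1}=\langle\phi b_j,z_{j+1}\rangle z_{j+1}$. As $\sum3\Delta_j=3/8$, we have $b_j=\zeta_jw_j$ with $\zeta_j\in[1/4,1]$, and $\{b_j\}$ has a nonzero limit.

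Lemma 2.2(i) gives $d_j$ with $P_{d_j}b_j=b_{j+1}$. The affine function $s\mapsto\langle d_j,(1,s,s)\rangle$ is positive at $\sigma_j$ and vanishes at $\sigma_{j+1}$. Hence $(R1)$ holds.

Put $h_{j,1}=-h_{j,2}=(0,1,-1)$, $T_j=\Delta_j/4$ and
$$c_{j,\omega}=\Big(1+\sum_{i<j}\varepsilon_i\Big)h_{j,\omega}+\varepsilon_jn_{j,\omega}.$$
For $0\le t\le T_j$, the ratios $x_1/x_0$ and $x_2/x_0$ at $b_j+th_{j,\omega}$ lie within $\Delta_j$ of $\sigma_j$. So the terms of (14) with index below $j$ are linear there, and those with index above $j$ vanish. Since $n_{i,1}-n_{i,2}=h_{j,1}$, condition $(R3)$ follows, with $2\le\beta_j\le4$. Also
$$\langle c_{j,\omega},b_l\rangle=\varepsilon_j\zeta_l(\sigma_l-\sigma_j),$$
which gives $(R2)$ with $\gamma_j=\varepsilon_j\Delta_j/4$.

Apply Theorem 2.1 with $K_j=4/(\varepsilon_j\Delta_j)$, which satisfies (6). We obtain (ii) for the norm of $Y\oplus_2Z$.

*Smoothing.* In every step of the form (7) made in stage $j$, we have
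$$\langle a_j,u\rangle=|u-\rho_{j+1}v_{j+1}|>\tau_{j+1}.$$
Therefore
$$t=\frac{\langle a_j,u\rangle}{K_j\beta_j+1/K_j}\ge\frac{\tau_{j+1}}{5K_j}=\kappa_j.$$
At the projected points, the ratios $x_1/x_0$ and $x_2/x_0$ are $\sigma_j\pm t/\zeta_j$, with $\kappa_j\le t/\zeta_j\le\Delta_j$. At each $\xi^k$ both ratios equal some $\sigma_j$. Thus, at all the points $x^k$ and $y_k(\omega)$, both ratios avoid every interval $(\sigma_i,\sigma_i+\kappa_i)$. These points also lie in the cone $|x'|<5x_0$, where now $x'=(x_1,x_2,u)\in\mathbb R^4$.

Choose $\Theta\in C^\infty(\mathbb R)$ with $\Theta(s)=0$ for $s\le0$ and $\Theta(s)=s^2$ for $s\ge1$. Put
$$\widetilde F(s)=\sum_j\varepsilon_j\kappa_j^2\,\Theta\big((s-\sigma_j)/\kappa_j\big),$$
and give $\mathbb R^5$ the squared norm $N_{\widetilde F}$. The functions $F$ and $\widetilde F$ agree to first order outside the intervals $(\sigma_i,\sigma_i+\kappa_i)$. Hence the old and new norms agree to first order at all the points $x^k$ and $y_k(\omega)$. By (4), the OBPM sequence is unchanged.

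Finally, $\|\widetilde F\|_{C^2[-6,6]}=O(\sum\varepsilon_j)$. By the concavity and monotonicity of $\varpi$,
$$|\widetilde F''(s)-\widetilde F''(s')|\le C\sum_j\varepsilon_j\min\Big\{1,\frac{|s-s'|}{\kappa_j}\Big\}\le C\sum_j\frac{\varepsilon_j}{\varpi(\kappa_j)}\,\varpi(|s-s'|)\le2C\varpi(|s-s'|).$$
In view of (13), this proves (i). □

**3.5.** Lemma 2.6 used the nonlinearity of $g(\omega,\cdot)$ to decide when each half space acts. We close by showing that, for $r=p$, the measure $\mu$ can play this role.

**Proposition.** *Let $r=p\ne2$. There are a countable probability space, functionals $\ell_\omega\in\ell^q$ of norm at most one, and a point $x^0\in\ell^p$ such that the OBPM sequence for $g(\omega,x)=\langle\ell_\omega,x\rangle$ does not converge weakly.*

**Proof.** Write $x=(u,(t_j,s_j)_{j\ge1})$, with $u\in\mathbb R^2$, $t_j\in\mathbb R$ and $s_j\in\mathbb R^3$. Start from $u=(1,1)$, $t_j=2^{-j}$, $s_j=0$. Let $\mathbf 1=(1,1,1)$. Let $c_1,c_2,c_3$ be the cyclic shifts of $\pm(2^{p-1},-1,-1)$, with the sign chosen so that $\gamma=\langle c_m,\mathbf 1\rangle>0$. As before, $\sum_m\psi c_m=0$.

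Choose $\vartheta_j\in[1,2]$, accumulating at both $1$ and $2$, with $\vartheta_0=1$. We require that the numbers $\Delta_j=|\vartheta_j-\vartheta_{j-1}|$ satisfy
$$0<\Delta_j\le1/120,\qquad2C_1\sum_j\Delta_j^2\le1,$$
where $C_1$ depends only on $p$ and is determined below. Put $a_j=\operatorname{sign}(\vartheta_j-\vartheta_{j-1})\,(\vartheta_j,-1)$.

Stage $j$ consists of a *triple* of constraints, of weight $\mu_j/3$ each, and a *switch*, of weight $\mu'_j$:
$$\langle a_j,u\rangle+\beta_jt_j-K_j\langle c_m,s_j\rangle\le0\quad(m=1,2,3),\qquad t_j-\langle\mathbf 1,s_j\rangle\le0.$$
Here $0<\beta_j\le\Delta_j$, $\mu_j+\mu_j'\le2^{-j}/48$, and
$$K_j=\frac{12}{\gamma\theta_j},\qquad\theta_j=2^{-j-3}c_0,\qquad c_0=(1+3^{p-1})^{1-q}<\tfrac13.$$
The remaining mass is given to the zero functional. Normalizing the functionals does not change the iteration, which is
$$x\mapsto x+\sum_\omega\mu(\{\omega\})(P_{\ell_\omega}x-x).$$

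Whatever the weights, we have $\|x^k\|\le\|x^0\|\le3$, and each $t_j$ is nonincreasing in $k$. By symmetry $s_j=\sigma_j\mathbf 1$, and the members of a triple have a common multiplier. Moreover $\sigma_j\ge0$. Indeed, the switch cannot decrease $\sigma_j$, and for $\sigma\ge0$ we have, coordinatewise,
$$\sum_m\psi\big(\phi(\sigma\mathbf 1)+\lambda K_jc_m\big)\ge\sum_m\psi(\lambda K_jc_m)=0.$$
Once $\sigma_j>\theta_j$, the $j$-th triple is satisfied. Then $\sigma_j$ cannot decrease, and the triple remains satisfied forever.

We shall choose the parameters, and times $0=N_0\le N_1\le\cdots$, so that at time $N_j$, $j\ge1$,
$$\sigma_j>\theta_j,\qquad u_1>0,\qquad\Big|\frac{u_2}{u_1}-\vartheta_j\Big|<\frac{\Delta_{j+1}}2,\qquad\|u\|^p>2-2C_1\sum_{i\le j}\Delta_i^2.\tag{15}$$
At these times $u\in[1/4,3]^2$, and $u_2/u_1$ accumulates at both $1$ and $2$. This will prove the proposition.

For a finite system the iteration map is continuous. Adding constraints of total weight $\eta$ changes it by at most $6\eta$ on the ball of radius $3$. Hence strict inequalities concerning finitely many iterates persist when all later weights have a sufficiently small sum. It is therefore enough to obtain (15) for the system of the first $j$ stages, with arbitrarily small positive $\mu_j,\mu'_j$, assuming it for the earlier stages. We drop the index $j$ from the data of this stage and put $\epsilon=2^{-j}$.

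*Motion of $u$.* At time $N_{j-1}$ we have $u\in[1/4,3]^2$ and $0<\langle a,u\rangle<5\Delta$. From then on, only the new triple moves $u$. When it is violated, let $\lambda$ be its multiplier and let $(\hat u,\hat t,\hat s)$ denote the relevant components of its $m$-th projection. Then $\hat u=\psi(\phi u-\lambda a)$, and the next value of $u$ is $u+\mu_j(\hat u-u)$.

Since $\langle c_m,\hat s\rangle\ge\langle c_m,s\rangle\ge0$ and $\hat t\le1$, we have $\langle a,\hat u\rangle\ge-\beta$. Thus $\langle a,u\rangle$ is nonincreasing and stays in $[-\beta,5\Delta]$. Each coordinate of $u$ moves against the sign of the corresponding coordinate of $a$, whose modulus is at least one. So $u$ and $\hat u$ stay coordinatewise within $6\Delta$ of the starting value, hence in $[1/5,4]^2$. There $\phi$ is Lipschitz, which gives $\lambda\le C\langle a,u-\hat u\rangle$ with $C=C(p)$. Consequently, for $k\ge N_{j-1}$,
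$$\lambda_k\le6C\Delta,\qquad\sum_k\mu_j\lambda_k\le6C\Delta.\tag{16}$$
By convexity of $\|\cdot\|_q^q$,
$$\langle\phi u,u-\hat u\rangle=\|u\|^p-\|\hat u\|^p-\lambda\langle a,\hat u\rangle\le q\lambda\langle a,u\rangle+\lambda\beta\le(5q+1)\lambda\Delta.$$
One step decreases $\|u\|^p$ by at most $p\mu_j\langle\phi u,u-\hat u\rangle$. By (16), the total decrease is at most $C_1\Delta^2$, where $C_1=6Cp(5q+1)$.

*Choice of the parameters.* We have $\hat t=\psi(\phi t-\lambda\beta)$. For $t\in[\epsilon/2,\epsilon]$ and small $\beta$, this gives $t-\hat t\le C'\lambda\beta$, where $C'$ depends only on $p$ and $\epsilon$. Fix such a $\beta$ with $6CC'\Delta\beta<\epsilon/8$ and $\beta<\Delta_{j+1}/10$.

First take $\mu'_j=0$, and take $\mu_j>0$ so small that $t>7\epsilon/8$ at time $N_{j-1}$. Then $\sigma=0$ at all times and, by (16), $t>3\epsilon/4$ at all times. Since $\lambda_k\to0$, the violation of the triple tends to zero. So at some time $N'\ge N_{j-1}$,
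$$\langle a,u\rangle+\beta t<\beta\epsilon/8,\qquad t>3\epsilon/4.\tag{17}$$
Now choose $\mu'_j>0$ so small that (17) persists.

*Action of the switch.* Suppose that $\sigma\le\theta$ at all times from $N'$ on. While $t\ge\epsilon/4$, the switch is violated by at least $\epsilon/8$. By compactness it then lowers $t$ by at least a fixed positive amount in each step, so $t$ eventually falls below $\epsilon/4$.

One step changes $t$ by at most $\epsilon/8$. Hence $t>\epsilon/2$ at the first time when $t\le5\epsilon/8$. From that time on, (17) and the monotonicity of $\langle a,u\rangle$ give $\langle a,u\rangle+\beta t<0$, so the triple is satisfied. The projection $(\tilde t,\tilde\sigma\mathbf 1)$ onto the switch obeys
$$\tilde t=3\tilde\sigma,\qquad\phi\tilde t+\phi\tilde\sigma=\phi t+\phi\sigma,$$
and so $\tilde\sigma\ge c_0t$. Until $t$ falls below $\epsilon/4$, each step therefore raises $\sigma$ by at least $\mu'_jc_0t/2$ and lowers $t$ by at most $\mu'_jt$. In total, $\sigma$ gains more than $c_0\epsilon/8=\theta$, a contradiction.

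Thus $\sigma>\theta$ at some time $N_j\ge N'$. At that time $|\langle a,u\rangle|\le\beta$ and $u_1\ge1/5$, so
$$|u_2/u_1-\vartheta_j|\le5\beta<\Delta_{j+1}/2.$$
Together with the bound on the decrease of $\|u\|^p$, this gives (15). □

We have not determined whether Proposition 3.5 holds for $r\ne p$, or whether two convex constraints suffice for divergence in $\ell^p$.
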